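\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pbar}{\overline{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\brho}{\bm{\rho}}

\title{On Non-Preemptive VM Scheduling\\ with Heavy-Tailed Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

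\begin{document}
\maketitle

\begin{abstract}
We consider non-preemptive scheduling of virtual machines (VMs) on a finite cluster with arbitrary monotone packing constraints. Arrivals are Poisson, and service times have power-law tails of index greater than one (some types may be light-tailed). VMs cannot be migrated, and their service times are not known in advance. For every workload in the capacity region, outside finitely many hyperplanes, we determine the best tail exponent $\Gamma$ of the queue size over all scheduling algorithms. It is the value of a deterministic game in which an adversary pins VMs in place at several time scales. An age-aware MaxWeight algorithm, tuned to the traffic parameters, attains it. In particular, the mean queue size can be kept bounded if $\Gamma>1$ and cannot if $\Gamma<1$. On one server, $\Gamma$ is given by the usual count of big jumps. On several servers it need not be. In a three-server cluster with one heavy-tailed type, of index $\alpha\le\varphi^2$, we find $\Gamma=\varphi^2(\alpha-1)$, where $\varphi$ is the golden ratio. Finally, for rational data $\Gamma$ can be approximated to any accuracy by finite games, but deciding whether a given moment of the queue size can be kept bounded is EXPTIME-hard.
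\end{abstract}

\section{Introduction}

A cloud operator who places a VM on a server commits part of that server for an unknown length of time. Interrupting or moving the VM later is expensive, so the commitment usually lasts until the VM leaves. Service times in production clusters are heavy-tailed~\cite{Reiss}. A few long-lived VMs in the wrong places can therefore leave a cluster mostly empty and still unable to host a large VM.

The theory of non-preemptive VM scheduling was developed for light-tailed service times~\cite{MSY,MS,G16,PG}. There the basic question has a simple answer: the mean queue size can be kept bounded throughout the interior of the convex hull of the feasible packings. Psychas and Ghaderi~\cite{PG} address heavy tails by extending their stability theorem to hyper-exponential distributions, which can approximate Pareto distributions. This does not cover Pareto distributions themselves. Even the M/G/1 queue has infinite mean delay when the service time has infinite variance.

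In this paper we ask what replaces the convex hull when the tails really are power laws. We determine which moments of the queue size can be kept bounded, up to the critical moment, and how VMs should be placed to achieve this. We use the words VM and job as synonyms.

\subsection{Motivations and Challenges}\label{sec:motivation}

Suppose that a service time exceeds $x$ with probability about $x^{-\alpha}$. A place that is in regular use then holds a job of age $x$ for a fraction of time about $x^{-(\alpha-1)}$.

\emph{Counting big jumps.} In the M/G/$k$ queue with non-integer load $\rho$, it takes $k-\lfloor\rho\rfloor$ long jobs to overload the remaining servers. The delay has tail exponent $(k-\lfloor\rho\rfloor)(\alpha-1)$~\cite{FK}. This suggests that in a cluster one should count the long jobs needed to push the remaining capacity below the workload, when the scheduler places them as well as it can.

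\emph{Why counting is not enough.} Take two large servers and one small server, each holding one job at a time. Heavy-tailed small jobs fit anywhere. Light-tailed large jobs fit only in the large servers. Traffic is light, so the system is in trouble only when both large servers hold long jobs. A scheduler that prefers the small server for small jobs seems to need three long jobs before this happens, which would give exponent $3(\alpha-1)$.

Now suppose that one large server holds a job of age $x$ and that the small server is also occupied. If the scheduler sends small jobs to the last server, it risks blocking the large jobs for a time $x$. If it refuses, the small jobs queue up. Suppose it refuses until the job in the small server reaches age $x^\theta$. Heuristically, it then sees a queue of size $x^\theta$ for a fraction $x^{-(1+\theta)(\alpha-1)}$ of the time, and a queue of size $x$ for a fraction $x^{-(2+\theta)(\alpha-1)}$. The two exponents agree when $(1+\theta)/\theta=2+\theta$. This gives $\theta=1/\varphi$ and exponent $\varphi^2(\alpha-1)$, where $\varphi=(1+\sqrt5)/2$.

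Theorem~\ref{thm:golden} shows that this is the exact optimum when $\alpha\le\varphi^2$. A general solution must therefore follow long jobs of different orders of magnitude, including jobs that have already left but that forced a risky placement while they were present.

\subsection{Contributions}

Our results concern the model of Section~\ref{sec:model}. They assume a workload in the capacity region that avoids finitely many hyperplanes.

\begin{itemize}
\item \textbf{The optimal tail exponent.} We define a deterministic game with value $\Gamma$. No non-preemptive algorithm that is blind to service times has a larger tail exponent than $\Gamma$, and one algorithm, which knows the traffic parameters, attains it (Theorem~\ref{thm:main}). This decides stability in the sense of~\cite{PG} whenever $\Gamma\ne1$.
\item \textbf{A local rule.} If each server solves its own Knapsack problem at the ticks of a common slow clock, and stalls for a fixed time before each tick, the exponent is at least the big-jump count $\Gamma_0$. This is optimal for a single server with any packing constraints (Proposition~\ref{prop:single}).
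\item \textbf{Failure of big-jump counting.} In the example above with $\alpha=2$, the optimal exponent is $(3+\sqrt5)/2$ on an open set of workloads (Theorem~\ref{thm:golden}).
\item \textbf{Complexity.} For rational data, finite games give $\Gamma$ to any accuracy, together with nearly optimal rules (Proposition~\ref{prop:approx}). Deciding whether a given moment can be kept bounded is EXPTIME-hard, even if all server configurations are listed explicitly (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Related Work}

The cluster model and frame-based scheduling are due to Maguluri, Srikant and Ying~\cite{MSY}, who build on MaxWeight~\cite{TE}. Unknown service times are treated in~\cite{MS,G16,PG}. We take active and stalled periods from~\cite{PG}. A stalled server there waits until it is empty, whereas ours waits for a fixed time and then schedules around the jobs that remain. Recent work on related packing models treats throughput with continuous requirements~\cite{YKG} and optimality in heavy traffic~\cite{XSRG}.

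For first-come first-served multi-server queues, the role of spare servers was identified by Whitt~\cite{Whitt} and by Scheller-Wolf and Vesilo~\cite{SV}. Foss and Korshunov~\cite{FK} established the principle of several big jumps. Knapsack formulas for tail exponents, such as our $\Gamma_0$, appear in~\cite{ZBM}. At integer loads, fluctuations of a critical queue can produce other exponents~\cite{BM}. We exclude such loads, and the effect that we find has a different cause.

Markakis, Modiano and Tsitsiklis~\cite{MMT} study MaxWeight with heavy-tailed batch arrivals. Sharifnassab and Tsitsiklis~\cite{ST} characterize its robust delay stability by a fluid model with a budget of jumps. This is the closest result in spirit to ours. It concerns a fixed algorithm that can change its schedule in every time slot, while we optimize over all algorithms and placements are irrevocable. Li, Harchol-Balter and Scheller-Wolf~\cite{SPLIT,Dyna} give policies with optimal response-time tails for the M/G/$n$ queue, which has no packing constraints. We know of no earlier determination of the optimal exponent under packing constraints.

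Our hardness proof adapts the pebble-game description of resolution width of Atserias and Dalmau~\cite{AD} and uses a theorem of Berkholz~\cite{Berkholz}.

\subsection{Notations}

Vector inequalities are componentwise, $y^+=\max(y,0)$, and $\infty\cdot0=0$. A nonempty set of nonnegative integer vectors is \emph{monotone} if it contains every nonnegative integer vector below one of its members. The letter $C$ denotes a finite constant that may change from line to line. It may depend on the system, on the parameters of the algorithm and on fixed exponents, but not on time or on the threshold in a tail bound.

\section{System Model}\label{sec:model}

\subsubsection*{Cluster and Configurations}
There are $L$ servers and $J$ job types. Server $\ell$ has a finite monotone set $\cK_\ell\subset\mathbb N_0^J$ of feasible configurations. A system configuration is an element $\bk=(k_j^\ell)$ of $\cK=\prod_\ell\cK_\ell$. It contains $n_j(\bk)=\sum_\ell k^\ell_j$ jobs of type $j$. Let $m$ be the largest number of jobs in a system configuration. For monotone $\cF\subset\cK$, put
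\[
\cC(\cF)=\mathrm{Conv}\{\bn(\bk):\bk\in\cF\}.
\]
This polytope contains every nonnegative vector below one of its points. The capacity region is $\cC=\cC(\cK)$.

\subsubsection*{Job Arrivals and Service Times}
Type-$j$ jobs form a Poisson process of rate $\lambda_j>0$. Their service times are i.i.d.\ copies of $S_j>0$, with mean $1/\mu_j$ and tail index
\begin{equation}\label{eq:index}
\alpha_j=\lim_{y\to\infty}\frac{-\log\PP(S_j>y)}{\log y}\in(1,\infty].
\end{equation}
All arrival processes and service times are independent. Light-tailed types have $\alpha_j=\infty$, and we assume that at least one index is finite. Write
\[
b=\min_j\alpha_j-1,\qquad \alpha(\bk)=\sum_j\alpha_jn_j(\bk),\qquad \omega(\bk)=\sum_j(\alpha_j-1)n_j(\bk).
\]

The workload is $\rho_j=\lambda_j/\mu_j$. We call $\brho$ \emph{generic} if it is not on the boundary of $\cC(\cF)$ for any monotone $\cF\subset\cK$. The non-generic workloads lie in finitely many hyperplanes. For M/G/$k$ they are the integer loads. \emph{Throughout, $\brho$ is generic and belongs to $\cC$.} We can then fix $\delta\in(0,1)$ such that, for every monotone $\cF\subset\cK$,
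\begin{equation}\label{eq:delta}
\brho\in\cC(\cF)\quad\Longrightarrow\quad\tfrac{1+\delta}{1-\delta}\,\brho\in\cC(\cF).
\end{equation}

\subsubsection*{Scheduling Algorithms}
The system starts empty. An algorithm decides when and where waiting jobs start, keeping the configuration in $\cK$. A started job stays on its server until it completes. The algorithm may randomize, idle, and use all distributions and the whole past, but it learns a service time only when the job completes. Thus, given the past, the jobs in service have independent service times, each conditioned to exceed the job's \emph{age} (the time since it started). Jobs started later receive fresh independent service times.

\subsubsection*{Tail Exponent and Stability}
Let $Q_j(t)$ be the number of waiting type-$j$ jobs. For a family of events $(E_t)_{t\ge0}$, put
\[
\Pbar(E_t)=\limsup_{T\to\infty}\frac1T\int_0^T\PP(E_t)\,dt .
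\]
This quantity is subadditive and is unchanged by a fixed time shift. The \emph{tail exponent} of an algorithm $\pi$ is
\[
\gamma(\pi)=\liminf_{x\to\infty}\frac{-\log\Pbar(\|\bQ(t)\|_1>x)}{\log x}.
\]
We say that the $p$-th moment is \emph{bounded} if $\limsup_{t\to\infty}\EE\|\bQ(t)\|_1^p<\infty$. As in~\cite{PG}, the traffic is \emph{supportable} if some algorithm keeps the first moment bounded.

\section{Basic Algorithm and Main Result}\label{sec:alg}

The algorithm and the theorem rest on two definitions.

\begin{definition}[offers and blocking]
For $\bs\in\cK$, let $\cK(\bs)=\{\bk\ge\mathbf 0:\bk+\bs\in\cK\}$. An \emph{offer} at $\bs$ is a monotone set $\cF\subset\cK(\bs)$ with $\brho\in\cC(\cF)$. We call $\bs$ \emph{blocking} if it has no offer, that is, if $\brho\notin\cC(\cK(\bs))$. Put
\[
\Gamma_0=\min\{\omega(\bs):\bs\text{ is blocking}\}.
\]
\end{definition}

An offer is a way to carry the whole workload around the jobs of $\bs$. Since every $\rho_j$ is positive, an offer contains, for each $j$, a configuration consisting of a single type-$j$ job.

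\begin{definition}[pinning game]\label{def:game}
Fix $\gamma>0$. A \emph{pin} $i$ has a server, a type, and a level $a_i>0$. We write $\alpha_{(i)}$ for the index of its type. A \emph{position} is a set $\cP$ of pins, forming a configuration $\bs(\cP)\in\cK$, together with a cost $c\ge0$. Play starts at $(\emptyset,0)$, and each round is as follows.
\begin{enumerate}
\item If $\bs(\cP)$ is blocking, Adversary wins. Otherwise Scheduler names an offer $\cF$ at $\bs(\cP)$.
\item Adversary makes a \emph{move}: a nonzero $\bg\in\cF$, a subset $\cP'\subset\cP$, and a level $u>0$. Pins outside $\cP'$ are removed. Each pin of $\cP'$ gets level $\max(a_i,u)$. Each job of $\bg$ becomes a new pin of level $u$. The cost becomes
\begin{equation}\label{eq:cost}
c'=c+(\alpha(\bg)-1)u+\sum_{i\in\cP'}\alpha_{(i)}(u-a_i)^+ .
\end{equation}
The move is \emph{legal} if $c'<\gamma u$, and only legal moves are allowed.
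\end{enumerate}
Scheduler wins if Adversary has no legal move or if play never ends. The value of the game is
\[
\Gamma=\inf\{\gamma:\text{Adversary has a winning strategy in the $\gamma$-game}\}.
\]
\end{definition}

To interpret the game, take a large number $x$. A pin of level $a$ stands for a job of age about $x^a$, and a position of cost $c$ occurs for a fraction $x^{-c}$ of the time. Formula~\eqref{eq:cost} charges for keeping the chosen jobs in service for a further time $x^u$. It subtracts $u$ because the resulting situation lasts that long. If $c'\ge\gamma u$, the situation is so rare that an algorithm aiming at exponent $\gamma$ can stop starting jobs while it lasts.

Lemma~\ref{lem:cost} will show that $0<\Gamma<\infty$. Let $W_0$ be the set of blocking positions. Let $W_{r+1}$ consist of $W_r$ and the positions at which every offer admits a legal move into $W_r$. Call a position \emph{safe} if it is in no $W_r$. There are finitely many offers, so each safe position has a \emph{safe offer}, after which every legal move leads to a safe position. Hence Adversary wins exactly when the initial position is not safe, and in that case he wins by a finite strategy tree. Such a tree involves finitely many strict inequalities, so it also wins for slightly smaller $\gamma$. It follows that the initial position is safe in the $\Gamma$-game. We fix a safe offer at every safe position of that game.

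\medskip
The algorithm divides time into frames $[fM,(f+1)M)$, $f=0,1,\dots$. Jobs that are still in service when frame $f$ begins are \emph{carried} into it. Let $\bs_f$ be their configuration, and let $\bQ_f$ be the queue vector at that moment. If $\bs_f\ne\mathbf0$, define the \emph{gap} $d_f\ge1$ so that $f-d_f$ is the latest frame in which one of these jobs started.

\begin{algorithm}[h]
\caption{MaxWeight with timed stalls}\label{alg}
\begin{algorithmic}[1]
\STATE At the beginning of frame $f$, choose a monotone set $\cF_f\subset\cK(\bs_f)$ by one of the rules below.
\STATE Choose $\bk_f\in\cF_f$ maximizing $\sum_jQ_{f,j}\,n_j(\bk_f)$, and open one slot for each job of $\bk_f$.
\STATE \emph{Active period.} During the first $(1-\delta)M$ time units, fill each empty slot as soon as a job of its type is waiting.
\STATE \emph{Stalled period.} During the last $\delta M$ time units, start no jobs.
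\end{algorithmic}
\end{algorithm}

\noindent\textbf{Local rule:} Take $\cF_f=\cK(\bs_f)$. Step 2 then splits into one Knapsack problem per server.

\smallskip
\noindent\textbf{Game rule:} Each frame has a \emph{record}, a sequence of moves whose final pins correspond to the jobs carried into the frame. If $\bs_f=\mathbf0$, the record is empty. Otherwise it is the record of frame $h=f-d_f$ followed by one more move. In this move,
\begin{itemize}
\item $\bg$ consists of the jobs carried into $f$ that started in frame $h$;
\item $\cP'$ consists of the other jobs carried into $f$, all of which were also carried into $h$;
\item the level is $u=1+\lfloor\log_2d_f\rfloor$.
\end{itemize}
If the record is legal in the $\Gamma$-game, let $\cF_f$ be the safe offer at its final position. Otherwise let $\cF_f=\{\mathbf0\}$.

The game rule is well defined by induction. Frame $h$ started a job, so its record was legal, and $\bg\le\bk_h$ belongs to the safe offer $\cF_h$. A legal record therefore ends at a safe position.

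\begin{remark}[information used]
Both rules need a common clock, and the admissible values of $\delta$ and $M$ depend on the traffic. The local rule needs no other knowledge of the traffic. The game rule also uses $\brho$ and the indices $\alpha_j$. Records need not be stored in full, since each job in service can keep the position reached in the frame in which it started.
\end{remark}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $\brho\in\cC$ be generic. Then $0<\Gamma_0\le\Gamma<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] Every scheduling algorithm $\pi$ has $\gamma(\pi)\le\Gamma$.
\item[(b)] Let $\delta$ satisfy~\eqref{eq:delta} and let $M$ be large enough. Under Algorithm~\ref{alg} with the game rule, for every $\gamma<\Gamma$ there is a constant $C$ such that
\[
\sup_{t\ge0}\PP(\|\bQ(t)\|_1>x)\le Cx^{-\gamma}\qquad\text{for all }x\ge1 .
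\]
\item[(c)] With the local rule, the bound in (b) holds for every $\gamma<\Gamma_0$.
\end{enumerate}
In particular, $\max_\pi\gamma(\pi)=\Gamma$.
\end{theorem}

\begin{corollary}\label{cor:moments}
Under the same assumptions, one algorithm keeps every moment of order $0<p<\Gamma$ bounded, and no algorithm keeps a moment of order $p>\Gamma$ bounded. The traffic is supportable if $\Gamma>1$ and is not supportable if $\Gamma<1$.
\end{corollary}

\begin{proof}
For $p<\Gamma$, integrate the bound in (b). If the $p$-th moment is bounded under $\pi$, Markov's inequality gives $\gamma(\pi)\ge p$, and (a) gives $p\le\Gamma$.
\end{proof}

\begin{remark}[spare servers]
Suppose that $\brho$ remains in the capacity region after any $d$ servers are removed. A blocking configuration then has at least $d+1$ jobs, so $\Gamma_0\ge(d+1)b$. The local rule is therefore stable when $(d+1)b>1$, even if service times have infinite variance.
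\end{remark}

\section{Proof of Main Result}

Call frame $f$ \emph{good} if $\cF_f$ is an offer at $\bs_f$, and \emph{bad} otherwise. Under both rules, a frame without carried jobs is good. We first show that bad frames with a long gap are rare. A Lyapunov argument then gives (b) and (c). For (a), we show that a winning strategy of Adversary is carried out by the service times themselves, against any algorithm, at least as often as the cost predicts.

\subsection{Cost of a play}

\begin{lemma}\label{lem:cost}
Consider a sequence of moves, legal or not, with levels $u_1,\dots,u_r$ and finite final cost $c$. For each pin $i$ ever created, let $\bar a_i$ be its last level. Then
\begin{equation}\label{eq:identity}
c=\sum_i\alpha_{(i)}\bar a_i-\sum_{h=1}^ru_h\ \ge\ \sum_i(\alpha_{(i)}-1)\bar a_i\ \ge\ b\sum_i\bar a_i\ \ge\ b\sum_{h=1}^ru_h .
\end{equation}
The final set of pins satisfies $c\ge\omega(\bs(\cP))\,u_r$. Moreover, $0<\Gamma_0\le\Gamma<\infty$.
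\end{lemma}

\begin{proof}
By~\eqref{eq:cost}, pin $i$ is charged $\alpha_{(i)}$ per unit of level, and move $h$ subtracts $u_h$. This gives the identity. Move $h$ creates at least one pin, whose last level is at least $u_h$. So $\sum_hu_h\le\sum_i\bar a_i$, which gives the inequalities. Every final pin has level at least $u_r$, so $c\ge\omega(\bs(\cP))u_r$.

If Adversary wins a play of the $\gamma$-game, then $\gamma u_r>c\ge\Gamma_0u_r$. Hence $\Gamma\ge\Gamma_0$. Also $\Gamma_0\ge b$, since $\mathbf0$ is not blocking. Finally, take $j$ with $\alpha_j<\infty$. Adversary can pin one type-$j$ job at level $1$ in every round and keep all pins. Play then ends within $m$ rounds, so $\Gamma\le m(\alpha_j-1)$.
\end{proof}

\subsection{Slots and carried jobs}

For each server and type there are $m$ potential slots. Give each frame $f$ and each potential slot $\sigma$, of type $j$, its own i.i.d.\ sequence $S^{(1)},S^{(2)},\dots$ of copies of $S_j$. The $i$-th job started in that slot during that frame receives service time $S^{(i)}$. This does not change the law of the system. Define
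\[
N_{f,\sigma}=\min\{i:S^{(1)}+\dots+S^{(i)}\ge(1-\delta)M\},\qquad Z_{f,\sigma}=\max_{i\le N_{f,\sigma}}S^{(i)}.
\]
These pairs are independent over $(f,\sigma)$ and do not depend on the decisions of the algorithm. An open slot starts at most $N_{f,\sigma}$ jobs, and it starts exactly that many if its queue never empties.

The renewal count $N_{f,\sigma}$ has a finite exponential moment, and $\EE N_{f,\sigma}=O(M)$ as $M\to\infty$. By Wald's identity, for every function $\psi\ge0$,
\begin{equation}\label{eq:wald}
\EE N_{f,\sigma}\ge(1-\delta)M\mu_j,\qquad \EE\psi(Z_{f,\sigma})\le\EE N_{f,\sigma}\;\EE\psi(S_j).
\end{equation}
At most one job of $(f,\sigma)$ outlasts frame $f$. If it is carried into frame $f+d$, its service time is at least $(d-1+\delta)M$, and so $Z_{f,\sigma}\ge\delta Md$. By~\eqref{eq:index} and~\eqref{eq:wald}, for every finite $\alpha'<\alpha_j$,
\begin{equation}\label{eq:Z}
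\PP(Z_{f,\sigma}\ge\delta Md)\le Cd^{-\alpha'}\qquad(d\ge1).
\end{equation}

\subsection{Probability of a bad frame}

For $\gamma>0$, say that a rule is \emph{$\gamma$-reliable} if frames without carried jobs are good and, for every $\gamma'<\gamma$,
\begin{equation}\label{eq:reliable}
\PP(\text{frame $f$ is bad},\ d_f\ge d)\le Cd^{-\gamma'}\qquad\text{for all $f$ and all }d\ge1 .
\end{equation}

\begin{lemma}\label{lem:local}
The local rule is $\Gamma_0$-reliable.
\end{lemma}

\begin{proof}
On the event in~\eqref{eq:reliable}, $\bs_f$ equals some blocking $\bs$. Its jobs come from distinct frame--slot pairs, each at least $d$ frames before $f$. Take a union bound over these pairs and use independence. By~\eqref{eq:Z}, a type-$j$ job contributes a factor of at most $C\sum_{e\ge d}e^{-\alpha'}\le Cd^{-(\alpha'-1)}$, for any $1<\alpha'<\alpha_j$. Since $\omega(\bs)\ge\Gamma_0$ and $\cK$ is finite, \eqref{eq:reliable} follows.
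\end{proof}

The next lemma is stated with two constants so that we can reuse it in Section~\ref{sec:complexity}.

\begin{lemma}\label{lem:game}
Let $0<\gamma\le\gamma_1<\infty$. Consider a rule under which frames without carried jobs are good and bad frames start no jobs. Suppose that, in every frame with carried jobs, the cost $c$ and the last level $u$ of the record satisfy $c<\gamma_1u$ if the frame is good, and $c\ge\gamma u$ if it is bad. Then the rule is $\gamma$-reliable. In particular, the game rule is $\Gamma$-reliable.
\end{lemma}

\begin{proof}
Suppose that frame $f$ is bad and $d_f\ge d$. Let its record have levels $u_1,\dots,u_r$ and successive costs $c_1,\dots,c_r$. Unwinding the definition gives frames $f_0<\dots<f_r=f$ with
\[
2^{u_h-1}\le f_h-f_{h-1}<2^{u_h}.
\]
The first $h$ moves form the record of $f_h$, and the pins created by move $h$ are jobs started in $f_{h-1}$. Frames $f_1,\dots,f_{r-1}$ started jobs, so they are good. Therefore
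\begin{equation}\label{eq:chain}
c_h<\gamma_1u_h\quad(h<r),\qquad c_r\ge\gamma u_r\ge\gamma\log_2d .
\end{equation}
If $c_r=\infty$, the last move pins a job of infinite index that started at least $d$ frames before $f$. By~\eqref{eq:Z} and a union bound, this has probability smaller than any power of $d$. From now on let $c_r<\infty$.

\emph{Probability of one record.} Fix a sequence of moves and a small $\theta>0$. There are at most $2^{\sum_hu_h}$ choices for $f_0,\dots,f_{r-1}$, and at most $m^{mr}$ choices for the slots of the pins. Distinct pins have distinct frame--slot pairs. The last level of pin $i$ equals $u_h$ for some move $h$ that creates or keeps it. Its job started no later than frame $f_{h-1}$ and was carried into $f_h$. Its variable $Z$ is therefore at least $\delta M2^{\bar a_i-1}$. By independence, \eqref{eq:Z} and~\eqref{eq:identity}, the given sequence is the record of $f$ with probability at most
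\[
C^r\,2^{\sum_hu_h}\prod_i2^{-(\alpha_{(i)}-\theta b)\bar a_i}\ \le\ C^r\,2^{-(1-\theta)c_r}.
\]

\emph{Number of records.} We have $c_1\ge b$. For $1<h<r$, \eqref{eq:cost} and~\eqref{eq:chain} give
\[
c_h\ge c_{h-1}+bu_h\ge(1+b/\gamma_1)\,c_{h-1}.
\]
So if $c_r\in[q,q+1)$ for an integer $q$, then $r=O(\log(q+2))$. By~\eqref{eq:identity}, the levels are integers not exceeding $(q+1)/b$. Each move thus has at most $|\cK|\,2^m(q+1)/b$ possibilities. All such records together have probability at most
\[
\exp\big(O(\log^2(q+2))\big)\,2^{-(1-\theta)q}\le C\,2^{-(1-2\theta)q}.
\]
Summing over $q\ge\gamma\log_2d-1$ gives $Cd^{-(1-2\theta)\gamma}$. Since $\theta$ is arbitrary, \eqref{eq:reliable} follows.
\end{proof}

Frames with a short gap are numerous only if many jobs outlast their frames, and this is unlikely when $M$ is large. This leads to the following bound.

\begin{lemma}\label{lem:few}
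For every $\zeta>0$ there is an $M_0$ with the following property. Let $M\ge M_0$, let the rule be $\gamma$-reliable, and let $0<\gamma'<\gamma$. Then, for all $f$ and all $n_0\ge1$,
\[
\PP\big(\text{for some }n\in[n_0,f],\text{ more than $\zeta n$ of the frames }f-n,\dots,f-1\text{ are bad}\big)\le Cn_0^{-\gamma'}.
\]
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:few}.
\end{proof}

\subsection{Lyapunov analysis}

\begin{proposition}\label{prop:lyap}
For $M$ large enough, Algorithm~\ref{alg} with a $\gamma$-reliable rule satisfies $\sup_t\PP(\|\bQ(t)\|_1>x)\le Cx^{-\gamma'}$ for every $\gamma'<\gamma$ and all $x\ge1$.
\end{proposition}

\begin{proof}
Let $V_f=(\sum_jQ_{f,j}^2/\mu_j)^{1/2}$. Write $\EE_f$ for expectation given the past at the beginning of frame $f$, including the choice of $\bk_f$, and put $\Delta_f=\EE_fV_{f+1}-V_f$. Define
\[
\kappa=\min_j\rho_j\sqrt{\mu_j},\qquad \Lambda=\sum_j\frac{\lambda_j}{\sqrt{\mu_j}},\qquad \eta=\frac{\delta\kappa}4,\qquad \zeta=\frac{\eta}{\Lambda+2\eta}.
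\]
None of these depends on $M$, so we may take $M\ge M_0$ as in Lemma~\ref{lem:few}.

Let $A_j$ be the number of type-$j$ arrivals in frame $f$. Let $Y_j$ be the sum of $N_{f,\sigma}$ over the open type-$j$ slots. The number of type-$j$ starts lies between $\min(Q_{f,j},Y_j)$ and $Y_j$. Hence $Q_{f+1,j}\le(Q_{f,j}-Y_j)^++A_j$. This gives $\Delta_f\le\Lambda M$ in every frame, and also
\[
Q_{f+1,j}^2\le Q_{f,j}^2+A_j^2+Y_j^2+2Q_{f,j}(A_j-Y_j).
\]
In a good frame, \eqref{eq:delta} and the choice of $\bk_f$ give $(1-\delta)\sum_jQ_{f,j}n_j(\bk_f)\ge(1+\delta)\sum_jQ_{f,j}\rho_j$. With~\eqref{eq:wald} we obtain
\[
\EE_fV_{f+1}^2\le V_f^2+C-2\delta M\sum_jQ_{f,j}\rho_j\le V_f^2+C-2\delta\kappa MV_f .
\]
By concavity of the square root, there is a constant $V_*$ such that $\Delta_f\le-2\eta M$ whenever frame $f$ is good and $V_f>V_*$.

Let $X_f=V_{f+1}-V_f-\Delta_f$. We have $|V_{f+1}-V_f|\le C(\sum_jA_j+\sum_\sigma N_{f,\sigma})$, where $\sigma$ ranges over all potential slots. This bound is independent of the past and has a finite exponential moment. Since $\EE_fX_f=0$, there is a $\theta>0$ such that $\EE_fe^{\theta X_f}\le e^{\theta\eta M/2}$ for all $f$.

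Let $x$ be large and put $n_0=x/(2M(\Lambda+\eta))$. Suppose that $V_f>x$ and that the event of Lemma~\ref{lem:few} does not occur. Let $h<f$ be the last frame with $V_h\le V_*$, which exists because $V_0=0$. Put $n=f-h-1$. If $n\ge n_0$, then
\[
\sum_{i=h+1}^{f-1}\Delta_i\le-2\eta Mn+\zeta n(\Lambda+2\eta)M=-\eta Mn .
\]
If $n<n_0$, the same sum is at most $\Lambda Mn\le-\eta Mn+x/2$. In both cases
\[
\sum_{i=f-n-1}^{f-1}X_i\ge x/2+\eta Mn-V_*-\Lambda M .
\]
For each fixed $n$, this inequality has probability at most $Ce^{-\theta x/2-\theta\eta Mn/2}$. Summing over $n$ and adding the bound of Lemma~\ref{lem:few} gives $\PP(V_f>x)\le Cx^{-\gamma'}$. Within frame $f$, $\|\bQ(t)\|_1$ is at most $CV_f$ plus a Poisson variable of fixed mean. This proves the proposition.
\end{proof}

Parts (b) and (c) of Theorem~\ref{thm:main} follow from Proposition~\ref{prop:lyap} and Lemmas~\ref{lem:game} and~\ref{lem:local}.

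\subsection{Converse for arbitrary algorithms}

Suppose, contrary to (a), that $\Gamma<\gamma<\gamma(\pi)$ for some algorithm $\pi$. Then
\begin{equation}\label{eq:contra}
\Pbar(\|\bQ(t)\|_1>y)\le y^{-\gamma}\qquad\text{for all large }y .
\end{equation}
Fix a finite winning tree for Adversary in the $\gamma$-game. Each node is a position and has one child for each offer. The leaves are blocking. All pins in the tree have finite index. Let $U\ge1$ bound all levels in the tree.

\emph{Constants.} Put $C_0=1+m|\cK|+\max_j(\lambda_j+2/\mu_j)$. Choose $\epsilon>0$ smaller than $1/|\cK|$, than every $\lambda_j/2$ and than every $1/\mu_j$. Make it also so small that, for every monotone $\cF\subset\cK$,
\begin{equation}\label{eq:closed}
\cC(\cF)\text{ contains a point }\mathbf y\ge\brho-C_0\epsilon\mathbf1\quad\Longrightarrow\quad\brho\in\cC(\cF).
\end{equation}
This is possible because the sets $\cC(\cF)$ are compact, closed downward, and finite in number. Choose $D$ with $\EE\min(S_j,D)>1/\mu_j-\epsilon$ for all $j$. A job in service is \emph{young} if its age is at most $D$. Let $\bk(\tau)$ be the configuration of the young jobs at time $\tau$.

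\emph{Survival estimates.} Below, $o(1)$ refers to $x\to\infty$. If $\alpha_j<\infty$, then \eqref{eq:index} gives $\PP(S_j>y)=y^{-\alpha_j}x^{o(1)}$ uniformly over $1\le y\le x^{U+1}$. Let $0<a,v\le U$. Given the past, a type-$j$ job stays in service for a further time $2x^v$ with probability at least
\begin{equation}\label{eq:survive}
\begin{cases}
x^{-\alpha_j(v-a)^+-o(1)}&\text{if its age is in }[x^a,\ x^{U+1}/2],\\
x^{-\alpha_jv-o(1)}&\text{if it is young.}
\end{cases}
\end{equation}
These events are conditionally independent for different jobs.

\emph{Realized nodes.} Consider a node $(\cP,c)$ at depth $r$. Let $E_t$ be the event that at time $t$ there are distinct jobs in service, one for each pin $i\in\cP$, with the server and type of $i$ and with age in $[x^{a_i},3rx^U]$. We call these jobs \emph{witnesses}, and select them by a fixed rule if there is a choice. Call the node \emph{realized} if
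\[
\Pbar(E_t)\ge x^{-c-o(1)}
\]
along some sequence $x\to\infty$. The root is realized. The next lemma then yields an infinite path in a finite tree, and this contradiction proves (a).

\begin{lemma}
Every realized node has an offer for which the corresponding child is realized.
\end{lemma}

\begin{proof}
Let $u$ be the level of the move that led to the node, with $u=1$ at the root. Then $c<\gamma u$, and all pins have level at least $u$. Put $w=x^u$.

\emph{Step 1: the algorithm must keep serving.} Let $B_t$ be the event that $E_t$ and all of the following hold.
\begin{enumerate}
\item[(i)] The witnesses are still in service at time $t+w$.
\item[(ii)] $\|\bQ(t+w)\|_1\le\epsilon w$.
\item[(iii)] For each $j$, at least $(\lambda_j-\epsilon)w$ type-$j$ jobs arrive in $(t,t+w]$.
\item[(iv)] For each $j$, the first $\lceil(\lambda_j-2\epsilon)w\rceil$ terms $S$ of the i.i.d.\ sequence that supplies the type-$j$ jobs started after $t$ satisfy $\sum\min(S,D)\ge(\lambda_j-2\epsilon)(1/\mu_j-\epsilon)w$.
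\end{enumerate}
Given the past and $E_t$, condition (i) has probability at least $x^{-o(1)}$, by~\eqref{eq:survive}. By~\eqref{eq:contra}, the failure of (ii) has $\Pbar$-value at most $Cx^{-\gamma u}$. This is negligible compared with $x^{-c-o(1)}$, because $c<\gamma u$. Conditions (iii) and (iv) fail with probability exponentially small in $w$, uniformly in $t$. Hence $\Pbar(B_t)\ge x^{-c-o(1)}$.

\emph{Step 2: the configurations it uses form an offer.} On $B_t$, conditions (ii) and (iii) show that at least $(\lambda_j-2\epsilon)w$ type-$j$ jobs start in $(t,t+w]$. Each is young for a time $\min(S,D)$ inside this interval, except possibly for the at most $m$ jobs in service at $t+w$. By (iv),
\begin{equation}\label{eq:work}
\frac1w\int_t^{t+w}n_j(\bk(\tau))\,d\tau\ge(\lambda_j-2\epsilon)(1/\mu_j-\epsilon)-\frac{mD}w .
\end{equation}
Call a configuration \emph{frequent} if $\bk(\tau)$ equals it for at least $\epsilon w$ time units of $[t,t+w]$. One exists since $\epsilon<1/|\cK|$. Let $\cF$ be the smallest monotone set containing all frequent configurations.

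In~\eqref{eq:work}, replace $\bk(\tau)$ by $\mathbf0$ whenever it is not frequent. This lowers the left side by at most $m|\cK|\epsilon$ and produces a point of $\cC(\cF)$. For large $x$ this point is at least $\brho-C_0\epsilon\mathbf1$, so $\brho\in\cC(\cF)$ by~\eqref{eq:closed}. The witnesses are present throughout the interval and are not young, so $\cF\subset\cK(\bs(\cP))$. Thus $\cF$ is an offer.

There are finitely many offers. After passing to a subsequence of $x$ and shrinking $B_t$, we may assume that $\cF$ is one fixed offer and that $\Pbar(B_t)\ge x^{-c-o(1)}$ still holds. Let $(\bg,\cP',v)$ be Adversary's reply to $\cF$, and let $c'$ be the cost of the child.

\emph{Step 3: the reply occurs often enough.} Let $G_\tau$ be the event that $\bk(\tau)\ge\bg$ and that distinct jobs in service at time $\tau$ match the pins $i\in\cP'$, with ages in $[x^{a_i},(3r+1)x^U]$. This event is determined by the past at time $\tau$. On $B_t$ it holds for at least $\epsilon w$ time units of $[t,t+w]$. Integrating over $t$ gives
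\[
\Pbar(G_\tau)\ge\epsilon\,\Pbar(B_t)\ge x^{-c-o(1)}.
\]
On $G_\tau$, select by a fixed rule such jobs for $\cP'$, together with young jobs forming $\bg$. Let $H_\tau$ be the event that $G_\tau$ holds and that all selected jobs are still in service at time $\tau+2x^v$. By~\eqref{eq:survive} and~\eqref{eq:cost},
\[
\Pbar(H_\tau)\ge x^{-c-\alpha(\bg)v-\sum_{i\in\cP'}\alpha_{(i)}(v-a_i)^+-o(1)}=x^{-c'-v-o(1)}.
\]

Let $E'_t$ be the event attached to the child. On $H_\tau$, the event $E'_t$ holds for every $t\in[\tau+x^v,\tau+2x^v]$. Indeed, the selected jobs then have the required minimum ages, and none is older than $(3r+3)x^U$. Conversely, fix $t$. Since $\bg\ne\mathbf0$, every $\tau\in[t-2x^v,t-x^v]$ for which $H_\tau$ holds lies within $D$ time units after the start of a job that is in service at $t$. Such $\tau$ form a set of measure at most $mD$. By Fubini's theorem, on every sample path,
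\[
x^v\int_0^T\mathbf1(H_\tau)\,d\tau\le mD\int_0^{T+2x^v}\mathbf1(E'_t)\,dt .
\]
Therefore $\Pbar(E'_t)\ge x^v\,\Pbar(H_\tau)/(mD)\ge x^{-c'-o(1)}$, and the child is realized.
\end{proof}

Theorem~\ref{thm:main} is now proved.

\section{Evaluating the Exponent}

\subsection{Single server and free migration}

\begin{proposition}\label{prop:single}
If $L=1$, then $\Gamma=\Gamma_0$, and the local rule attains the optimal exponent.
\end{proposition}

\begin{proof}
With one server, every offer contains every unit vector. Let $\bs$ be blocking with $\omega(\bs)=\Gamma_0$. Adversary pins the jobs of $\bs$ one at a time, at level $1$, and keeps them all. The cost never exceeds $\Gamma_0$, so he wins for every $\gamma>\Gamma_0$.
\end{proof}

This covers multiserver jobs that draw on one pool of processors. For M/G/$k$ it gives $(k-\lfloor\rho\rfloor)(\alpha-1)$, in agreement with~\cite{FK}. It also covers a cluster in which running jobs can be migrated instantly but never suspended. Such a cluster is a single server with configuration set $\{\bn(\bk):\bk\in\cK\}$, and a generic workload remains generic for it.

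Migration can raise the exponent by an arbitrarily large factor. Take two servers of capacity $K\ge2$. Type~1 has size $1$, index $\alpha$, and $K<\rho_1<K+\frac12$. Type~2 has size $K$, exponential service times, and sufficiently small $\rho_2$. Every offer must allow type~1 on both servers, and one pin on each server is blocking. Hence $\Gamma\le2(\alpha-1)$. With migration it takes $K$ type-1 jobs to block, and the exponent is $K(\alpha-1)$.

\subsection{A cluster with an irrational exponent}

We return to the example of Section~\ref{sec:motivation}.

\begin{theorem}\label{thm:golden}
Consider one resource and three servers with capacities $3$, $3$ and $2$. Type~1 has size $2$ and index $\alpha\in(1,\infty)$. Type~2 has size $3$ and exponential service times. If $\rho_1+\rho_2<1$, the optimal tail exponent is
\[
\Gamma=\min\{\varphi^2(\alpha-1),\ 2\alpha-1\},\qquad\varphi=\tfrac{1+\sqrt5}2 .
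\]
The first term is the minimum when $\alpha\le\varphi^2$. The traffic is supportable if $\alpha>(5-\sqrt5)/2$ and is not supportable if $\alpha<(5-\sqrt5)/2$.
\end{theorem}

\begin{proof}
Here $b=\alpha-1$, and each server holds at most one job. Since $\rho_1+\rho_2<1$, we have $\brho\in\cC(\cF)$ exactly when $\cF$ allows a job of each type, and then $\brho$ is an interior point. So $\brho$ is generic, and a configuration is blocking exactly when both large servers are occupied. Only type~1 can be pinned legally.

\emph{Adversary's strategy.} Let $\gamma$ exceed the stated minimum. Then $\gamma>2b$. Let $\epsilon>0$ be small. If the first offer allows type~1 on a large server, Adversary pins it there at level $1$. Otherwise he pins the small server at level $\epsilon/b$. The next offer must then allow type~1 on a large server. He pins it at level $1$ and removes the small pin. In both cases he now has a single pin, of level $1$, on a large server, and the cost is at most $b+\epsilon$.

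If the next offer allows type~1 on the other large server, he pins it at level $1$ and wins with cost at most $2b+\epsilon$. Otherwise he pins the small server at some level $u$ and keeps the large pin. The offer after that must allow type~1 on the other large server. He pins it at some level $v$, keeps only the large pin, and wins. It remains to choose legal levels.
\begin{itemize}
\item If $\gamma>\varphi^2b$, take $u=1/\varphi$ and $v=1$. The two costs are at most $\varphi b+\epsilon<\gamma u$ and $\varphi^2b+\epsilon<\gamma v$.
\item If $\gamma>2\alpha-1$, take $u=1$ and $v$ large. The two costs are at most $2b+\epsilon<\gamma u$ and $2b+\epsilon+bv+\alpha(v-1)<\gamma v$.
\end{itemize}

\emph{Scheduler's strategy.} Scheduler offers $\mathbf0$, a single type-2 job on a free large server, and a single type-1 job. The type-1 job is on the small server if that server is free, and on a free large server otherwise.

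Suppose that Adversary wins the $\gamma$-game against this strategy. His last move, of level $v$, pins a large server and keeps a pin on the other one. Just before that move, the position has a large pin of some level $a$ and a small pin of some level $a'$. By~\eqref{eq:identity} and the legality of the preceding move, its cost satisfies
\[
b(a+a')\le c<\gamma a'.
\]
Thus $\gamma>b$ and $c>ba+bc/\gamma$. This means that $c>\xi a$, where $\xi=b\gamma/(\gamma-b)$. The last move is legal, so
\[
\gamma v>\xi a+bv+\alpha(v-a)^+\ge\big(b+\min(\xi,\alpha)\big)v .
\]
Either $\gamma>b+\alpha=2\alpha-1$, or $(\gamma-b)^2>b\gamma$. Since $\gamma>b$, the second case means $\gamma>\varphi^2b$.

This proves the formula. The last statement follows from Corollary~\ref{cor:moments} and $1+\varphi^{-2}=(5-\sqrt5)/2$.
\end{proof}

For $\alpha=2$, this cluster has $\Gamma_0=2$ and $\Gamma=2.618\ldots$. With free migration its exponent is $3$.

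\section{Implementation Complexity}\label{sec:complexity}

\subsection{Computing the exponent and the offers}

The pinning game has real levels and no bound on its length. Since it is invariant under scaling, it can still be approximated by finite games. For $\epsilon\in(0,1]$, define the \emph{rounded game} by two changes to Definition~\ref{def:game}. Levels must be integer powers of $1+\epsilon$. After a move of level $u$, the cost is rounded up to a multiple of $\epsilon u$ before legality is tested. Let $\Gamma_\epsilon$ be the value of this game, and put $\chi=1+(1+2/b)\epsilon$.

\begin{proposition}\label{prop:approx}
We have $\Gamma\le\Gamma_\epsilon\le\chi\Gamma$. If $\brho$, $\gamma$, $\epsilon$ and the finite $\alpha_j$ are rational, the rounded $\gamma$-game reduces to a computable finite reachability game. If Scheduler wins it, the finite table of winning offers gives a rule for Algorithm~\ref{alg} with tail exponent at least $\gamma/\chi$, for $M$ large enough.
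\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:approx}.
\end{proof}

Bisection on $\gamma$ therefore computes $\Gamma$ to any accuracy.

\subsection{Hardness}

When the sets $\cK_\ell$ are listed explicitly, Knapsack is trivial and membership in $\cC$ is a linear program. Heavy tails create a separate computational obstacle.

\begin{theorem}\label{thm:hard}
Consider clusters with explicitly listed sets $\cK_\ell$, Pareto or exponential service times with rational parameters, and a rational generic workload in $\cC$. Given such a cluster and an integer $p$, it is EXPTIME-hard to decide whether some algorithm keeps the $p$-th moment bounded. For $p=1$ the problem is NP-hard.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:hard}.
\end{proof}

By the time hierarchy theorem, the first problem has no polynomial-time algorithm.

\section{Conclusions}

For Poisson arrivals, power-law service times and generic workloads, the best queue tail of a non-preemptive cluster is determined by the pinning game. The convex hull of the configurations still determines which offers are available. The exponent also depends on where the scheduler can be forced to place jobs, and on how long it can afford to refuse. On one server there is no choice of place, and the game reduces to counting big jumps. With three servers it can already have an irrational value for an integer tail index.

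Several questions remain. We have not treated non-generic workloads, the moment of order exactly $\Gamma$, or factors in the tail that are smaller than every power. The optimal rule is centralized and uses the traffic parameters, and we do not know whether a distributed rule without them can attain $\Gamma$. We also do not know whether $\Gamma$ is always algebraic when the indices are rational.

\begin{thebibliography}{99}
\bibitem{AD} A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. \emph{J. Comput. Syst. Sci.} 74(3), 2008.
\bibitem{Berkholz} C. Berkholz. On the complexity of finding narrow proofs. \emph{FOCS}, 2012. arXiv:1204.0775.
\bibitem{BM} J. Blanchet and K. Murthy. Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes. arXiv:1502.04431, 2015.
\bibitem{FK} S. Foss and D. Korshunov. On large delays in multi-server queues with heavy tails. \emph{Math. Oper. Res.} 37(2), 2012. arXiv:1104.3192.
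\bibitem{G16} J. Ghaderi. Randomized algorithms for scheduling VMs in the cloud. \emph{IEEE INFOCOM}, 2016.
\bibitem{SPLIT} Z. Li, M. Harchol-Balter and A. Scheller-Wolf. SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749, 2026.
\bibitem{Dyna} Z. Li, M. Harchol-Balter and A. Scheller-Wolf. DynaSPLIT: Strong tail-optimal scheduling for the M/G/n with heavy-tailed job sizes. arXiv:2610.17329, 2026.
\bibitem{MS} S. T. Maguluri and R. Srikant. Scheduling jobs with unknown duration in clouds. \emph{IEEE/ACM Trans. Netw.} 22(6), 2014.
\bibitem{MSY} S. T. Maguluri, R. Srikant and L. Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. \emph{IEEE INFOCOM}, 2012.
\bibitem{MMT} M. G. Markakis, E. Modiano and J. N. Tsitsiklis. Max-weight scheduling in queueing networks with heavy-tailed traffic. \emph{IEEE/ACM Trans. Netw.} 22(1), 2014.
\bibitem{PG} K. Psychas and J. Ghaderi. On non-preemptive VM scheduling in the cloud. arXiv:1807.00851, 2018.
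\bibitem{Reiss} C. Reiss, A. Tumanov, G. R. Ganger, R. H. Katz and M. A. Kozuch. Heterogeneity and dynamicity of clouds at scale: Google trace analysis. \emph{ACM SoCC}, 2012.
\bibitem{SV} A. Scheller-Wolf and R. Vesilo. Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues. \emph{Queueing Syst.} 54, 2006.
\bibitem{ST} A. Sharifnassab and J. N. Tsitsiklis. Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic. arXiv:2111.07420, 2021.
\bibitem{TE} L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automat. Control} 37(12), 1992.
\bibitem{Whitt} W. Whitt. The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution. \emph{Queueing Syst.} 36, 2000.
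\bibitem{XSRG} R. Xie, Z. Scully, R. Righter and I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.
\bibitem{YKG} H. Yao, W. Kowalik and I. Grosof. Throughput-optimal multiresource-job scheduling with continuous requirement distribution. arXiv:2605.21715, 2026.
\bibitem{ZBM} B. Zwart, S. Borst and M. Mandjes. Exact asymptotics for fluid queues fed by multiple heavy-tailed on-off flows. \emph{Ann. Appl. Probab.} 14(2), 2004.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:few}}\label{app:few}

Put $R_h=\max_\sigma\lfloor Z_{h,\sigma}/(\delta M)\rfloor$. These variables are i.i.d., and a job started in frame $h$ can be carried into frame $h+d$ only if $d\le R_h$. Let $j(\sigma)$ be the type of slot $\sigma$. By~\eqref{eq:wald},
\[
\EE R_h\le\sum_\sigma\frac{\EE N_{h,\sigma}}{\delta M}\;\EE\big[S_{j(\sigma)}\mathbf1(S_{j(\sigma)}\ge\delta M)\big].
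\]
This tends to $0$ as $M\to\infty$. Choose $M_0$ so that $\EE R_h\le\zeta/16$ for all $M\ge M_0$.

Suppose that the event of the lemma occurs for some $n$, and let $\nu$ be the power of two with $\nu/2<n\le\nu$. Then more than $\zeta\nu/2$ frames with index in $[f-\nu,f)$ are bad. Fix $\theta\in(0,1)$ and $\gamma''<\gamma$ with $(1-\theta)\gamma''\ge\gamma'$, and put $B=\nu^{1-\theta}$.

By~\eqref{eq:reliable}, the expected number of these frames that are bad and have gap at least $B$ is at most $C\nu B^{-\gamma''}$. By Markov's inequality, their number exceeds $\zeta\nu/4$ with probability at most $C\nu^{-\gamma'}$.

A frame in this range with gap less than $B$ has index $h+d$, where $h\in[f-2\nu,f)$ and $1\le d\le\min(R_h,B)$. The number of such frames is at most $\sum_h\min(R_h,B)$. This is a sum of independent variables in $[0,B]$, with mean at most $\zeta\nu/8$. By the Chernoff bound it exceeds $\zeta\nu/4$ with probability at most $\exp(-\zeta\nu^\theta/24)$.

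Adding the two bounds and summing over the powers of two $\nu\ge n_0$ proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

Rounding the cost upward only restricts Adversary, so $\Gamma\le\Gamma_\epsilon$.

Take a sequence of moves with finite cost $c$, and round every level $u_h$ up to a power $\tilde u_h$ of $1+\epsilon$. The last level $\bar a_i$ of each pin is then rounded up in the same way, to $\tilde a_i$. Let $\tilde c$ be the cost of the new sequence in the rounded game. By~\eqref{eq:identity},
\begin{equation}\label{eq:round}
\tilde c\le\sum_i\alpha_{(i)}\tilde a_i-(1-\epsilon)\sum_h\tilde u_h\le(1+\epsilon)\Big(c+\sum_hu_h\Big)-(1-\epsilon)\sum_hu_h\le\chi c .
\end{equation}
A winning tree for the $\gamma$-game thus becomes a winning tree for the rounded $\chi\gamma$-game. Hence $\Gamma_\epsilon\le\chi\Gamma$. Applying~\eqref{eq:identity} to the new sequence also gives
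\begin{equation}\label{eq:round2}
c\le\sum_i\alpha_{(i)}\tilde a_i\le(1+1/b)\,\tilde c .
\end{equation}

The rounded game is unchanged if all levels and the cost are multiplied by a power of $1+\epsilon$. After every move, rescale so that its level is $1$. By~\eqref{eq:identity} and legality, all levels then lie in $[1,\gamma/b]$, and the cost is a multiple of $\epsilon$ in $[b,\gamma)$. There are finitely many such positions. The first move may be assumed to have level $1$, and the level $v$ of a later legal move must exceed $b/\gamma$. When $v\ge\gamma/b$, every kept pin is raised to $v$. For fixed $\bg$ and $\cP'$, the rescaled cost before rounding then has the form $A+B/v$ with rational $A$ and $B$. Its rounded value is constant beyond a computable value of $v$. So all successors of a position can be listed. The offers can be listed by linear programming. This gives the finite reachability game.

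Suppose that Scheduler wins it. Run the game rule on the records with their levels rounded up, using the legality test and the winning offers of the rounded game. In a bad frame $\tilde c\ge\gamma\tilde u$, so $c\ge(\gamma/\chi)u$ by~\eqref{eq:round}. In a good frame with carried jobs $\tilde c<\gamma\tilde u$, so $c<2\gamma(1+1/b)u$ by~\eqref{eq:round2}. Lemma~\ref{lem:game} and Proposition~\ref{prop:lyap} now give exponent at least $\gamma/\chi$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A clause is a set of literals. Resolution derives $A\cup B$ from $A\cup\{z\}$ and $B\cup\{\neg z\}$. The width of a derivation is the size of its largest clause, and a refutation is a derivation of the empty clause. Berkholz~\cite[Theorem~1]{Berkholz} proved that it is EXPTIME-complete to decide, given a 3-CNF formula $\Phi$ and an integer $w$, whether $\Phi$ has a refutation of width at most $w$.

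Let $\Phi$ have $n$ variables and no empty clause. We may assume $3\le w\le n+3$. Indeed, bounded $w$ can be decided in polynomial time, and every unsatisfiable formula has a refutation of width at most $n$.

\emph{The cluster.} There is one server for each of the $2n$ literals. There is one job type for each variable, with Pareto service times of index $\alpha$. There is one type for each clause, with exponential service times. The server of a literal can hold either up to $w+1$ jobs of its variable, or a single job of a clause containing that literal. Every type has mean service time $1$ and workload $1/(2J)$.

The total workload is $1/2$. So $\brho\in\cC(\cF)$ exactly when $\cF$ allows a job of every type, and $\brho$ is generic. Only variable jobs can be pinned legally. Call a literal \emph{pinned} if its server holds a pin. A position in which all literals of some clause of $\Phi$ are pinned is blocking. We claim:
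\begin{enumerate}
\item[(1)] If $\Phi$ has a refutation of width at most $w$, then $\Gamma\le\alpha w-1$.
\item[(2)] If it has none, then $\Gamma\ge(\alpha-1)(w+1)$.
\item[(3)] If $\Phi$ is unsatisfiable, then $\Gamma\le(\alpha-1)n$.
\end{enumerate}

For (1), let $\gamma>\alpha w-1$. Adversary walks backward through the refutation from the empty clause, holding exactly one pin on each literal of the current clause. Suppose that this clause was derived from $A\cup\{z\}$ and $B\cup\{\neg z\}$. The offer allows a job of the variable $z$ on one of its two servers, say that of the literal $z$. Adversary pins this job, keeps the pins on $A\setminus\{z\}$, and passes to the clause $A\cup\{z\}$. As the level $v$ of this move grows, $c'/v$ tends to $\alpha|A\cup\{z\}|-1<\gamma$. So the move is legal for large $v$. He wins at the latest on reaching a clause of $\Phi$.

For (2), let $\gamma=(\alpha-1)(w+1)$. By Lemma~\ref{lem:cost}, every legally reached position has at most $w$ pins. Call a clause \emph{derivable} if it has a derivation of width at most $w$. Scheduler maintains two properties: no variable has both literals pinned, and no derivable clause has all its literals pinned. Both hold initially, and removing pins preserves them. The offer consists of $\mathbf0$ and one single-job configuration for each type, chosen as follows.
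\begin{itemize}
\item A clause of $\Phi$ is derivable, so it has an unpinned literal. Its job is offered on that server.
\item A variable with a pinned literal is offered on the server of that literal, which still has room.
\item Any other variable $z$ is offered on a literal whose pinning preserves the second property. Such a literal exists. Otherwise there would be derivable clauses $A\cup\{z\}$ and $B\cup\{\neg z\}$ with all of $A\cup B$ pinned. Then $|A\cup B|\le w$, so $A\cup B$ would be derivable, a contradiction.
\end{itemize}
Scheduler thus always has an offer, and $\Gamma\ge\gamma$.

For (3), Adversary pins one job of each variable in turn, at level $1$, and keeps all pins. The cost never exceeds $(\alpha-1)n$. Unless he has already won, the assignment that makes the pinned literals false falsifies some clause of $\Phi$. The final position is then blocking.

Now take $\alpha=w+2$ and $p=w^2+2w$. In case (1) we have $\Gamma\le p-1$, and in case (2) we have $\Gamma\ge p+1$. By Corollary~\ref{cor:moments}, the $p$-th moment can be kept bounded exactly when $\Phi$ has no refutation of width at most $w$. The cluster has polynomial size and EXPTIME is closed under complement, so the first statement follows.

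For the second statement, take $w=n+3$ and $\alpha=1+1/(n+1)$. If $\Phi$ is satisfiable, (2) gives $\Gamma>1$. If it is not, (3) gives $\Gamma<1$. The traffic is therefore supportable exactly when $\Phi$ is satisfiable. \qed

\end{document}
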